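# The Price of a Universal Quantizer in Low-Rate Distributed Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*—A fusion center estimates a regression function from $n$ randomly placed sensors, each of which quantizes one measurement. We ask by what factor a quantizer that ignores the data distribution must inflate the variance of the estimate, relative to the best scheme of the same rate designed for that distribution. Rate is measured by entropy, and sensors may interact through their messages but may not pool their measurements. Variance is the local asymptotic minimax error in $o(\sqrt n)$ coefficients of an orthonormal system whose squares sum to a constant. We consider all distributions with bounded conditional fourth moments, discrete ones included, on which the rate is at least $r$. The worst-case factor for the dithered uniform quantizer is $(\frac18+o(1))\sqrt{\log_2(1/r)}$ as $r\to0$, and no nonconstant quantizer that ignores the distribution has a smaller leading constant. The usual estimator does not attain this bound: it loses a factor of order $1/R$ at small rates $R$. The proof identifies the exact low-rate asymptotics of the optimal variance for each of these distributions.**

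***Index Terms*—Dithered scalar quantization, entropy coding, Fisher information, local asymptotic minimaxity, nonparametric regression, sensor networks, universal quantization.**

## I. Introduction

A dense sensor network can afford to hear very little from each sensor. Suppose that thousands of nodes measure a noisy spatial field, and that a fusion center (FC) wants the mean measurement as a function of location. Averaging suppresses quantization error along with noise, so it is attractive to quantize coarsely and spend a small fraction of a bit per node. It is also attractive to install one quantizer and use it whatever the noise turns out to be.

Fernandes, Raginsky and Coleman [1] proposed such a scheme. It combines dithered uniform quantization, entropy coding and a series estimator. Its rate guarantee, derived from work of Ziv [2] and of Zamir and Feder [3], is that the entropy of the quantizer output exceeds the conditional rate-distortion function by at most 0.754 bit. This leaves the low-rate regime unresolved, because an allowance of 0.754 bit is uninformative when the budget is 0.1 bit. Moreover, the rate-distortion function measures the cost of reproducing the measurements, whereas the FC needs only their conditional mean.

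We therefore ask for a multiplicative guarantee: *at a given rate, how much regression accuracy is lost by fixing the quantizer without regard to the distribution?* Under the assumptions of Section II, the answer has three parts.

- **The benchmark.** As the rate $R$ tends to zero, the best variance coefficient is asymptotic to $\Psi^2/R$, where $\Psi$ is an explicit integral of the conditional distribution function.
- **The price of dithering.** With a suitable estimator, the quantizer of [1] is within a factor $(\frac18+o(1))\sqrt{\log_2(1/r)}$ of the benchmark whenever its rate is at least $r$.
- **Optimality of dithering.** Every nonconstant quantizer that ignores the distribution pays this price, to first order, on some distribution with two-point conditional laws.

Section II sets up the problem and Section III collects the results. Section IV treats the benchmark, Section V the estimator, and Section VI the price of universality. Section VII gives numerical values and Section VIII concludes. Appendix A records elementary facts, and Appendix B contains the proofs.

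### A. Related Work

Uniform quantization is asymptotically optimal for entropy-coded reconstruction at high rates [4]. Low-rate reconstruction of Gaussian sources is treated in [5]. Minimax rates for communication-constrained nonparametric regression are known up to constants or logarithms in several models [6]–[8], as are rates for one-bit mean estimation over moment classes [9]. These estimation results concern the worst distribution in a class. Here a single quantizer competes with a separately optimized scheme at every distribution.

Exact constants are known for one-bit messages. Kipnis and Duchi [10] found them for certain log-concave location families. The work closest to our benchmark is that of Jiang, Gao and Cai [11]. Their optimal unbiased one-bit code for a source with distribution function $F$ uses a random threshold with density proportional to $\sqrt{F(1-F)}$. We also use random thresholds. An entropy constraint leads to a different density, however, and our converse must cover arbitrary alphabets, interaction and biased estimators.

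That converse follows the Fisher-information method of [12], [13], which uses the van Trees inequality [14]. For Gaussian noise of variance $\sigma^2$, the inequality of [13] gives the lower bound $\sigma^2/(2R)$. We obtain about $1.011\,\sigma^2/R$ when the noise law may be perturbed, and show that this is asymptotically exact.

Without covariates, estimation from dithered data is the uniform deconvolution problem. There the sample mean is known to be inefficient, and the efficient influence function is known [15, Example 4.1]. Our estimator in Section V is a regression version of it.

## II. Problem Formulation

Logarithms are natural and rates are in nats unless stated otherwise.

### A. Sensor Data Model

1) The pairs $(X_i,Y_i)$, $1\le i\le n$, are i.i.d. with law $P$. The location law $P_X$ is known and has a density on a compact set $\mathcal X\subset\mathbb R^d$.
2) The law $P$ belongs to the class $\mathcal P$ defined by
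$$\sup_x\mathbb E\{Y^4|X=x\}<\infty,\qquad \sigma^2\triangleq\mathbb E\operatorname{Var}(Y|X)>0.$$
Unlike [1], we do not require $Y$ to have a density.
3) The regression function $\eta(x)=\mathbb E\{Y|X=x\}$ is estimated through the coefficients $\theta_j=\mathbb E\{\varphi_j(X)Y\}$, $1\le j\le J$. Here $J=J_n=o(\sqrt n)$, and the $\varphi_j$ are orthonormal in $L^2(P_X)$ with
$$\sum_{j=1}^J\varphi_j(x)^2=J\quad\text{for all }x.\tag{1}$$

Condition (1) holds for histograms with equiprobable cells. Under uniform deployment on a cube, it also holds for trigonometric systems with sines and cosines taken in pairs.

### B. Communication Setup

The locations $\boldsymbol X$ and a common random seed $\boldsymbol U$, independent of the data, are known to all parties. Seeds take values in standard Borel spaces. The sensors produce a finite sequence $\boldsymbol M$ of integer messages according to a fixed schedule, and each may speak several times. A message is a function of its sender's measurement, of $(\boldsymbol X,\boldsymbol U)$, and of the earlier messages. The rate is
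$$R_n=\frac1nH(\boldsymbol M|\boldsymbol X,\boldsymbol U).$$
Thus we allow ideal joint entropy coding of the messages, which the coder of [1] is designed to approximate. We exclude private pooling of measurements before quantization.

### C. Performance Criterion

The FC computes estimates $\hat\theta_j$ from $(\boldsymbol X,\boldsymbol U,\boldsymbol M)$. By Parseval's identity, $\sum_j\hat\theta_j\varphi_j$ has mean square error $V_nJ/n+\Gamma_n$, where $\Gamma_n=\|\eta-\sum_j\theta_j\varphi_j\|^2$ and
$$V_n=\frac nJ\sum_{j=1}^J\mathbb E(\hat\theta_j-\theta_j)^2.$$
Only the *variance coefficient* $V_n$ depends on the scheme.

Let $\mathcal N_\delta(P)$ consist of the laws $P'$ with location law $P_X$ and $|dP'/dP-1|\le\delta$. A sequence of schemes *attains* $(R,V)$ at $P$ if
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\sup_{\mathcal N_\delta(P)}R_n\le R,\qquad
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\sup_{\mathcal N_\delta(P)}V_n\le V.\tag{2}$$
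For $R>0$, let $V^*(P,R)$ be the infimum of such $V$. The competing schemes may be designed for $P$. The neighborhood prevents them from simply announcing its regression function.

### D. Oblivious Quantizers

An *oblivious quantizer* is a fixed measurable integer-valued map $Q(x,u,y)$ together with a law for the seed $U$. Sensor $i$ sends $M_i=Q(X_i,U_i,Y_i)$, with i.i.d. seeds. The cells need not be intervals and may depend on location.

Put $R_Q(P)=H(M|X,U)$. Let $V_Q(P)$ be the infimum of $V$ in (2) over all estimators based on these messages. The *price* of $Q$ at rates above $r$ is
$$\rho_Q(r)=\sup\left\{\frac{V_Q(P)}{V^*(P,R_Q(P))}:\ P\in\mathcal P,\ r\le R_Q(P)<\infty\right\}.$$
We call $Q$ *nonconstant* if $\Pr\{Q(X,U,y)\ne Q(X,U,y')\}>0$ for some $y,y'$.

## III. Outline of the Approach and Summary of Results

Let $h$ be the binary entropy function, and define
$$v(u)=u(1-u),\qquad\psi=\sqrt{vh},\qquad w=\sqrt{v/h},$$
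with $w(0)=w(1)=0$. Write $F(t|x)=P(Y\le t|X=x)$ and
$$\langle g\rangle=\mathbb E\int_{\mathbb R}g(F(t|X))\,dt,\qquad G=\langle v\rangle,\quad K=\langle h\rangle,\quad\Psi=\langle\psi\rangle.$$
These three numbers are finite and positive on $\mathcal P$.

The proofs are guided by the following picture. Sparse random thresholds of intensity $\lambda$ cost about $\mathbb E\int\lambda h(F)\,dt$ in rate and contribute about $\mathbb E\int v(F)/\lambda\,dt$ in variance. The product is smallest when $\lambda\propto w(F)$, and it then equals $\Psi^2$. A dithered uniform quantizer has constant intensity, and its product is $GK$. The two products are close because $w$ varies slowly: $w(u)\sim1/\sqrt{\log(1/u)}$ as $u\to0$.

We prove the following.

1) For every $P\in\mathcal P$ and $R>0$,
$$\max\{\sigma^2,\Psi^2/R\}\le V^*(P,R)\le\sigma^2+\Psi^2/R.\tag{3}$$
2) For the dithered uniform quantizer, with any step size,
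$$\rho_Q(r)=\left(\tfrac18+o(1)\right)\sqrt{\log_2(1/r)}\qquad(r\to0).$$
3) For every nonconstant oblivious quantizer, the same expression is a lower bound on $\rho_Q(r)$.

## IV. Encoding With Learned Thresholds

We first describe a scheme that adapts its quantizer to the data. Fix $\Delta>0$ and integers $k=k_n\to\infty$ with $k\le\log n$. Partition $\mathcal X$ into at most $k$ cells whose diameters tend to zero, and put $n_0=k^7$.

1) The first $n_0$ sensors send their measurements rounded to multiples of $k^{-3}$. Let $\hat F(\cdot|x)$ be the empirical distribution function of the reports from the cell of $x$, or the point mass at zero if there are none. Let $\hat\eta(x)$ be its mean.
2) Each later sensor uses the common seed to draw an independent Poisson process $\Pi_i$ of thresholds, with intensity
$$\lambda_i(t)=w_k(\hat F(t|X_i))/\Delta,\qquad w_k=\max\{w,w(1/k)\}.$$
It reports which interval between thresholds contains $Y_i$.
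3) The FC computes
$$W_i=\sum_{t\in\Pi_i}\frac{\hat F(t|X_i)-1\{Y_i\le t\}}{\lambda_i(t)},\qquad
\hat\theta_j=\int\varphi_j\hat\eta\,dP_X+\frac1{n-n_0}\sum_{i>n_0}\varphi_j(X_i)W_i.\tag{4}$$

The sensors need to share only the first $n_0$ reports, whose total entropy is polylogarithmic in $n$.

### A. Analysis of Performance

The converse rests on a perturbation for which every single threshold yields the same Fisher information per nat. The first lemma shows that no other partition yields more.

*Lemma 4.1:* If $S$ is uniform on $(0,1)$ and $M$ is a countably valued function of $S$, then
$$\mathbb E\big(\mathbb E\{\psi'(S)|M\}\big)^2\le H(M).$$

*Proof:* See Appendix B. ∎

For a bounded function $s(X,Y)$ with $\mathbb E\{s|X\}=0$ under $P$, define $I_Q(s)=\mathbb E(\mathbb E\{s|X,U,M\})^2$.

*Lemma 4.2:* Suppose that $\mathbb E\{Ys\}\ne0$.

1) Every oblivious quantizer satisfies $V_Q(P)\ge(\mathbb E\{Ys\})^2/I_Q(s)$, where division by zero gives $+\infty$.
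2) Let $\Phi$ be continuous, concave and nondecreasing. If $I_Q(s)\le\Phi(R_Q(P))$ for all oblivious $Q$, then $V^*(P,R)\ge(\mathbb E\{Ys\})^2/\Phi(R)$.

*Proof:* See Appendix B. ∎

*Theorem 4.1:* The scheme above attains $(\Psi/\Delta,\ \sigma^2+\Delta\Psi)$ at every $P\in\mathcal P$, and (3) holds. In particular,
$$\lim_{R\to0}R\,V^*(P,R)=\Psi^2.$$
If $Y$ is bounded, then $V^*(P,R)=\Psi^2/R$ exactly for all sufficiently small $R$.

*Proof:* See Appendix B. ∎

Thus a scheme that learns its thresholds is within a factor of two of the benchmark at every rate. For each fixed $P$, the factor tends to one as the rate tends to zero.

## V. Estimation From Dithered Measurements

We return to the quantizer of [1]. With $U$ uniform on $[-\Delta/2,\Delta/2]$, put
$$M=\lfloor(Y+U)/\Delta+1/2\rfloor,\qquad\hat Y=\Delta M-U.$$
The error $\hat Y-Y$ is independent of $(X,Y)$, with mean zero and variance $\Delta^2/12$. The estimator of [1] averages $\varphi_j(X_i)\hat Y_i$. By (1) and Bessel's inequality, it has
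$$V_n=\mathbb E\hat Y^2-\frac1J\sum_j\theta_j^2\ge\sigma^2+\frac{\Delta^2}{12}.\tag{5}$$

For large $\Delta$, most of this variance is predictable from the dither, so the FC can remove it. Combine the cells of Section IV with $k$ equal subintervals of the dither range. Let $\hat g(x,u)$ be the average of the $\hat Y_i$, $i\le n_0$, in the cell of $(x,u)$, or zero if there are none. Our estimator is
$$\hat\theta_j=\iint\varphi_j\hat g\,dP_X\,dP_U+\frac1{n-n_0}\sum_{i>n_0}\varphi_j(X_i)\big(\hat Y_i-\hat g(X_i,U_i)\big).\tag{6}$$
It uses no knowledge of $P$ beyond $P_X$ and requires no change at the sensors.

### A. Analysis of Performance

Let $R_\Delta=H(M|X,U)$ and $V_\Delta=\mathbb E\operatorname{Var}(\hat Y|X,U)$.

*Lemma 5.1:* For every $P\in\mathcal P$ and $\Delta>0$,
$$R_\Delta\le K/\Delta,\qquad 0\le V_\Delta-\sigma^2\le\min\{\Delta G,\ \Delta^2R_\Delta/2\}.$$
As $\Delta\to\infty$, we have $\Delta R_\Delta\to K$ and $V_\Delta/\Delta\to G$.

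*Proof:* See Appendix B. ∎

*Theorem 5.1:* The estimator (6) attains $(R_\Delta,V_\Delta)$ at every $P\in\mathcal P$. Moreover,
$$V_\Delta\le\sigma^2\left(1+\frac{1/2+\pi/6}{R_\Delta}\right),\qquad
\lim_{\Delta\to\infty}\frac{V_\Delta}{V^*(P,R_\Delta)}=\frac{GK}{\Psi^2}.\tag{7}$$
The constant $1/2+\pi/6$ cannot be reduced.

*Proof:* See Appendix B. ∎

By Lemma 5.1, the variance in (5) is asymptotic to $K^2/(12R_\Delta^2)$. The uncentered estimator therefore loses a factor of order $1/R_\Delta$ at every fixed $P\in\mathcal P$.

## VI. Minimax Optimality of Dithering

The limit $GK/\Psi^2$ in (7) is finite for each distribution but unbounded over $\mathcal P$. The next two theorems determine how much of this loss can appear at a given rate.

*Theorem 6.1:* Let $r>0$ and $0<p<1/2$. Put
$$m=\frac{w(1/2)}{w(p)},\qquad\ell=\log\frac1p,\qquad\tau=\sqrt{\frac{p(\ell^2+2\ell+2)}r}.$$
If $\tau<1$, then for every $P\in\mathcal P$ and every $\Delta$ with $R_\Delta\ge r$,
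$$\frac{V_\Delta}{V^*(P,R_\Delta)}\le1+\frac{(1+m)^2}{4m(1-\tau)}.\tag{8}$$
Consequently, the dithered uniform quantizer has $\rho_Q(r)\le(\frac18+o(1))\sqrt{\log_2(1/r)}$ as $r\to0$.

*Proof:* See Appendix B. ∎

*Theorem 6.2:* Every nonconstant oblivious quantizer satisfies
$$\liminf_{r\to0}\frac{\rho_Q(r)}{\sqrt{\log_2(1/r)}}\ge\frac18.$$
This remains true if the supremum defining $\rho_Q$ is restricted to laws under which $Y$ takes two values given $X$.

*Proof:* See Appendix B. ∎

The hard distributions have a simple interpretation. In a small region the measurement is a fair coin, and elsewhere it is a rare alarm. The best scheme samples the small region more intensively, by a factor of about $\frac12\sqrt{\log_2(1/r)}$. An oblivious quantizer does not know where that region is.

## VII. Numerical Examples

For additive Gaussian noise, numerical integration gives $\Psi^2\approx1.011\,\sigma^2$ and $GK\approx1.019\,\sigma^2$. In the low-rate limit, dithering with the estimator (6) is therefore within one percent of the optimum. At 0.1 bit per sensor, the lower bound in (3) is about $14.6\,\sigma^2$ and $V_\Delta$ is about $14.7\,\sigma^2$, whereas the right side of (5) is about $58\,\sigma^2$.

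The worst case also grows slowly. Taking $p=10^{-12}$ in (8) gives a factor below 2.5 for every $P\in\mathcal P$ and every rate above $10^{-6}$ nat per sensor.

## VIII. Summary and Future Directions

Ziv's additive guarantee has no constant-factor counterpart for regression over $\mathcal P$. The unavoidable factor grows as $\frac18\sqrt{\log_2(1/r)}$, and Ziv's own quantizer attains it. Table I compares the options.

**TABLE I. Worst-case variance relative to $V^*$ at rates above $r$, as $r\to0$**

| Quantizer | Estimator | Factor |
|---|---|---|
| dithered uniform | that of [1] | at least of order $1/r$ |
| dithered uniform | (6) | $(\frac18+o(1))\sqrt{\log_2(1/r)}$ |
| any nonconstant oblivious | any | at least $(\frac18-o(1))\sqrt{\log_2(1/r)}$ |
| learned thresholds | (4) | at most 2 |

The exact value of $V^*$ at intermediate rates remains open. We have also let $n\to\infty$ before $r\to0$ and measured rate by entropy. A joint limit that includes the redundancy of a practical universal coder would show how large a network must be for these gains to appear.

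## Appendix A: Elementary Facts

The function $\psi$ is symmetric about $1/2$. It is concave, being the geometric mean of two nonnegative concave functions. For $u\le1/2$, we have $0\le\psi'(u)\le\psi(u)/u\le\sqrt{1+\log(1/u)}$, so $\psi'\in L^2(0,1)$.

Next, $v=w\psi$, $h=\psi/w$, and
$$\frac1{w(u)^2}=\int_0^1\left(\frac1{1-t+tu}+\frac1{1-tu}\right)dt.$$
The right side is convex and symmetric, so $w$ increases on $(0,1/2]$ to $w(1/2)=1/(2\sqrt{\log2})$. The same formula shows that $w_k$ and $1/w_k$ have Lipschitz constants $O(k^2)$. Also,
$$\frac{w(1/2)}{w(p)}\sim\frac12\sqrt{\log_2(1/p)}\qquad(p\to0).\tag{A1}$$

Finally, represent $Y=F^{-1}(S|X)$, with $S$ uniform and independent of $X$ and of all seeds. Let $g$ be absolutely continuous, with $g(0)=g(1)=0$ and $g'\in L^2$. Then
$$g(F(t|X))=-\mathbb E\big\{g'(S)\big(1\{Y>t\}-1\{t<0\}\big)\big|X\big\}.$$
Integrating over $t$ gives
$$\langle g\rangle=-\mathbb E\{(Y-\eta(X))g'(S)\}\le\sigma\|g'\|_2.\tag{A2}$$

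## Appendix B: Proofs

### A. Proof of Lemma 4.1

For $z\ge0$, let $\omega(z)=e^z\psi(e^{-z})$. This is the geometric mean of $1-e^{-z}$ and $e^zh(e^{-z})$. The first function is concave. So is the second, because its derivative is $-u^{-1}\log(1-u)$ at $u=e^{-z}$, which increases with $u$.

Hence $\omega$ is concave with $\omega(0)=0$, and is therefore subadditive. Together with concavity of $\psi$, this gives
$$0\le\psi(ab)-a\psi(b)\le b\psi(a),\qquad0<a<1,\quad 0<b\le1.\tag{B1}$$

Suppose a partition has $(0,b)$ as a cell, and split that cell at $ab$. The entropy increases by $bh(a)$. The second moment of the conditional mean of $\psi'(S)$ increases by
$$\frac{\psi(ab)^2}{ab}+\frac{(\psi(b)-\psi(ab))^2}{(1-a)b}-\frac{\psi(b)^2}b=\frac{(\psi(ab)-a\psi(b))^2}{b\,a(1-a)},$$
which is at most $bh(a)$ by (B1). Every finite partition into intervals is obtained from the trivial partition by such splits. The lemma therefore holds for these partitions.

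Now let $M$ take finitely many values. Put $Z=\mathbb E\{\psi'(S)|M\}$, and let $Z^*$ be its nonincreasing rearrangement as a function of $S$. The level sets of $Z^*$ are intervals, and $H(Z^*)\le H(M)$. Since $\psi'$ is nonincreasing, the rearrangement inequality gives
$$\|Z\|_2^2=\mathbb E\{Z\psi'(S)\}\le\mathbb E\{Z^*\psi'(S)\}\le\|Z\|_2\,\big\|\mathbb E\{\psi'(S)|Z^*\}\big\|_2\le\|Z\|_2\sqrt{H(M)}.$$
For countably valued $M$, merge all but finitely many values and use $L^2$ martingale convergence.

### B. Proof of Lemma 4.2

Fix $0<\delta<1$ and put $c=\delta/(J\|s\|_\infty)$. For $\beta\in[-c,c]^J$, define
$$\frac{dP_\beta}{dP}=1+s(x,y)\sum_j\beta_j\varphi_j(x).$$
By (1), $P_\beta\in\mathcal N_\delta(P)$ and $\sum_j\partial\theta_j/\partial\beta_j=J\,\mathbb E\{Ys\}$. The likelihood of $(\boldsymbol X,\boldsymbol U,\boldsymbol M)$ relative to $\beta=0$ is a polynomial in $\beta$, bounded away from zero. Let $\mathcal I(\beta)$ be its Fisher information matrix.

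The multivariate van Trees inequality [14, Theorem 1] bounds the Bayes risk below by a ratio. Its numerator is the squared prior mean of $\sum_j\partial\theta_j/\partial\beta_j$. Its denominator is the prior mean of $\operatorname{tr}\mathcal I$ plus the Fisher information of the prior. The product prior with marginals $c^{-1}\cos^2(\pi\beta_j/(2c))$ gives
$$\sup_\beta\sum_j\mathbb E_\beta(\hat\theta_j-\theta_j)^2\ge\frac{J^2(\mathbb E\{Ys\})^2}{\sup_\beta\operatorname{tr}\mathcal I(\beta)+J\pi^2/c^2}.\tag{B2}$$

Given $(\boldsymbol X,\boldsymbol U)$, the measurement vectors producing a specified $\boldsymbol M$ form a product set $A_1\times\dots\times A_n$. Indeed, given the earlier messages, each message restricts only its sender's measurement. Thus the $Y_i$ are conditionally independent given $(\boldsymbol X,\boldsymbol U,\boldsymbol M)$, and
$$nR_n(P_\beta)=\sum_i\mathbb E_\beta\{-\log P_\beta(A_i|X_i)\}.\tag{B3}$$
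The score for $\beta_j$ is $\sum_i\varphi_j(X_i)Z_i$, where
$$Z_i=\mathbb E_\beta\left\{\frac{s}{dP_\beta/dP}(X_i,Y_i)\,\Big|\,\boldsymbol X,\boldsymbol U,\boldsymbol M\right\}=\frac{\int_{A_i}s(X_i,y)P(dy|X_i)}{P_\beta(A_i|X_i)}.$$
For $i\ne l$, conditional independence shows that $\mathbb E_\beta\{Z_iZ_l|\boldsymbol X\}$ equals the corresponding moment of the two unconditioned ratios, which is zero. Therefore $\operatorname{tr}\mathcal I(\beta)=J\sum_i\mathbb E_\beta Z_i^2$.

View $\boldsymbol M$ as the output of an oblivious quantizer $Q_i$ applied to $(X_i,Y_i)$. Its seed consists of $\boldsymbol U$ and the other sensors' data, drawn from $P_\beta$. The cell containing $Y_i$ is exactly $A_i$. Since $P_\beta\ge(1-\delta)P$, summing over cells gives
$$\mathbb E_\beta Z_i^2\le\frac{I_{Q_i}(s)}{1-\delta}.$$
Entropy is at most cross-entropy, so also
$$R_{Q_i}(P)\le\frac{\mathbb E_\beta\{-\log P_\beta(A_i|X_i)\}}{1-\delta}.$$

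Under the hypothesis of part 2, Jensen's inequality and (B3) now yield
$$\operatorname{tr}\mathcal I(\beta)\le\frac{nJ}{1-\delta}\,\Phi\!\left(\frac{R_n(P_\beta)}{1-\delta}\right).$$
Insert this in (B2) and multiply by $n/J$. The prior term vanishes in the limit because $J^2/n\to0$. Letting $\delta\downarrow0$ proves part 2. In part 1, $I_{Q_i}(s)=I_Q(s)$ for every $i$, and the same argument applies.

### C. Proof of Theorem 4.1

*Converse.* Let $b$ be $\psi'$ clipped to a bounded symmetric interval. It has mean zero by symmetry. Put $s=-\mathbb E\{b(S)|X,Y\}$. Lemma 4.1, applied conditionally on $(X,U)$, and the triangle inequality give
$$I_Q(s)\le\left(\sqrt{R_Q(P)}+\|b-\psi'\|_2\right)^2.$$
The right side is concave in the rate. As the clipping is removed, $\mathbb E\{Ys\}\to\Psi$ by (A2). Lemma 4.2 thus gives $V^*\ge\Psi^2/R$.

Taking instead bounded, conditionally centered approximations $s$ to $Y-\eta(X)$, with $\Phi\equiv\mathbb Es^2$, gives $V^*\ge\sigma^2$.

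*Achievability.* Let the true law be $P'\in\mathcal N_\delta(P)$ with $\delta\le1/2$. All error terms below are uniform in $P'$. Let $\tilde F$, $\tilde\sigma^2$, $\tilde\Psi$ and $\tilde K$ be the counterparts of $F,\sigma^2,\Psi,K$ under $P'$ when one conditions only on the cell of $X$.

Put $D(x)=\int|\hat F-\tilde F|\,dt$. The moment assumption bounds $\int\sqrt{v(\tilde F)}\,dt$ uniformly. By Minkowski's inequality, a cell with $N$ reports has conditional mean square $O((N+1)^{-1}+k^{-6})$ for $D$. A cell $C$ satisfies $\mathbb E(N+1)^{-1}\le1/(n_0P_X(C))$. Averaging over cells gives
$$\mathbb ED(X)^2=O(k^{-6}).\tag{B4}$$

A sum $\sum_{t\in\Pi}f(t)$ over a Poisson process of intensity $\lambda$ has mean $\int f\lambda$ and variance $\int f^2\lambda$. Given the first $n_0$ reports and $(X_i,Y_i)$, the mean of $W_i$ is therefore $Y_i-\hat\eta(X_i)$. Hence (4) is conditionally unbiased, and (1) gives $V_n\le\frac n{n-n_0}\mathbb EW_i^2$. Furthermore,
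$$\mathbb EW_i^2=\mathbb E(Y-\hat\eta(X))^2+\Delta\,\mathbb E\int\frac{v(\tilde F)+(\hat F-\tilde F)^2}{w_k(\hat F)}\,dt\le\tilde\sigma^2+\Delta\tilde\Psi+o(1).$$
Here we used (B4), the Lipschitz bound on $1/w_k$, and $v/w_k\le\psi$. We also used that $1/w_k=O(\sqrt{\log k})$ and that $\hat\eta$ differs from the cell mean by at most $D$.

The entropy of a later message is at most the sum of the entropies of its threshold comparisons. Its conditional entropy is thus at most
$$\frac1\Delta\,\mathbb E\int w_k(\hat F)h(\tilde F)\,dt\le\frac{\tilde\Psi+w(1/k)\tilde K+O(1/k)}\Delta=\frac{\tilde\Psi}\Delta+o(1).$$
The first $n_0$ messages have total entropy $O(k^7\log k)=o(n)$.

Passing from $P$ to $P'$ increases each of $\tilde F$ and $1-\tilde F$ by a factor of at most $1+\delta$. The ratio $\psi(u)/u$ decreases and $\psi(u)/(1-u)$ increases, so the same factor bounds the increase in $\tilde\Psi$. It also bounds the increase in $\tilde\sigma^2$.

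Under $P$, conditional expectations given the shrinking cells converge in $L^2$. Hence $\tilde\sigma^2\to\sigma^2$ and $\tilde\Psi\to\Psi$. For the latter, the integrands are dominated by $\psi(\min\{1/2,Ct^{-4}\})$ for a constant $C$. This proves attainment, and the choice $\Delta=\Psi/R$ completes (3).

*Bounded $Y$.* For small $R$, the function $\lambda=(R/\Psi)w(F(\cdot|x))$ has integral at most one for every $x$. Use a single threshold with this subprobability density, and no threshold with the remaining probability. Apply (4) with $n_0=0$, $\hat F=F$ and $\hat\eta=\eta$.

This estimator is unbiased throughout $\mathcal N_\delta(P)$. Under $P$, the entropy is $R$ and $\mathbb EW_i^2=\Psi^2/R$. Both grow by a factor of at most $1+\delta$ on $\mathcal N_\delta(P)$.

### D. Proof of Lemma 5.1

The thresholds form a uniformly shifted lattice of spacing $\Delta$. Subadditivity of entropy over the threshold comparisons gives $R_\Delta\le K/\Delta$. Retaining only the threshold in $[-\Delta/2,\Delta/2)$ gives
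$$\Delta R_\Delta\ge\mathbb E\int_{-\Delta/2}^{\Delta/2}h(F(t|X))\,dt,$$
and the right side tends to $K$.

Let $Y'$ be a conditionally independent copy of $Y$ given $X$, quantized with the same dither to $M'$. Put $D=|Y-Y'|$, so that $\mathbb ED=2G$ and $\mathbb ED^2=2\sigma^2$. Let $\zeta$ be the fractional part of $D/\Delta$.

Given the measurements, $|M-M'|$ is $\lfloor D/\Delta\rfloor$ plus a Bernoulli variable with mean $\zeta$. Therefore
$$V_\Delta=\frac{\Delta^2}2\mathbb E(M-M')^2=\sigma^2+\frac{\Delta^2}2\mathbb E\{\zeta(1-\zeta)\}.$$
The bound $\zeta(1-\zeta)\le D/\Delta$ gives $V_\Delta-\sigma^2\le\Delta G$, and dominated convergence gives $V_\Delta/\Delta\to G$. Finally,
$$\mathbb E\{\zeta(1-\zeta)\}\le\mathbb E\min\{1,D/\Delta\}=\Pr\{M\ne M'\}\le R_\Delta.$$
The last step uses $1-t\le-\log t$ and the fact that $M,M'$ are i.i.d. given $(X,U)$.

### E. Proof of Theorem 5.1

Given $\hat g$, the estimator (6) is unbiased. Averaging the error of $\hat g$ over the at most $k^2$ cells, as in (B4), gives
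$$V_n\le\frac n{n-n_0}\Big(\mathbb E\operatorname{Var}(\hat Y|\text{cell})+O(k^2/n_0)\Big).$$
On $\mathcal N_\delta(P)$, this conditional variance and the rate exceed their values at $P$ by a factor of at most $1+\delta$. Under $P$, the conditional variance tends to $V_\Delta$ as the cells shrink. This proves attainment. The limit in (7) follows from Lemma 5.1 and Theorem 4.1.

Let $a=2S-1$ and $b=\log(S/(1-S))$. Then $\mathbb Ea^2=1/3$, $\mathbb Eb^2=\pi^2/3$ and $\mathbb E\{ab\}=1$. By (A2),
$$GK\le\frac\pi4\left(G+\frac K\pi\right)^2\le\frac{\pi\sigma^2}4\,\mathbb E\left(a+\frac b\pi\right)^2=\left(\frac12+\frac\pi6\right)\sigma^2.$$
Since $R_\Delta(V_\Delta-\sigma^2)\le GK$, the inequality in (7) follows. Both steps above are equalities for $Y=a+b/\pi$, which is increasing in $S$. Letting $\Delta\to\infty$ for this law proves sharpness.

### F. Proof of Theorem 6.1

Write $R=R_\Delta$ and $\xi=V_\Delta-\sigma^2$. If $\xi\le\sigma^2$, then (3) bounds the left side of (8) by 2, while the right side is at least 2. We may therefore assume $\sigma^2<\xi$. Lemma 5.1 then gives $\sigma^2\le\Delta^2R/2$.

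We first discard the extreme tails. Put $h_0=h\,1_{[p,1-p]}$, $h_1=\min\{h,h(p)\}$ and $K_0=\langle h_0\rangle$. We have
$$\|h_1'\|_2^2\le2\int_0^p\log^2u\,du=2p(\ell^2+2\ell+2).$$
By (A2) and $R\ge r$, it follows that $\langle h_1\rangle\le\tau\Delta R$. Since $\Delta R\le K\le K_0+\langle h_1\rangle$,
$$(1-\tau)\Delta R\le K_0.\tag{B5}$$

We now use the argument behind Kantorovich's inequality. The convex function $x/w(1/2)+w(p)/x$ equals $1+1/m$ at both ends of $[w(p),w(1/2)]$. Hence
$$\frac{v}{w(1/2)}+w(p)h_0\le\left(1+\frac1m\right)\psi$$
on $[p,1-p]$. The inequality also holds outside that interval, where $h_0=0$. Applying $\langle\cdot\rangle$ and the arithmetic–geometric mean inequality gives
$$GK_0\le\frac{(1+m)^2}{4m}\Psi^2.$$
By Lemma 5.1 and (B5), $\xi R\le GK_0/(1-\tau)$. By (3), $V_\Delta/V^*\le1+\xi R/\Psi^2$. Together these prove (8).

Finally, take $p=r/\log^4(1/r)$. Then $\tau\to0$, and (A1) gives $m\sim\frac12\sqrt{\log_2(1/r)}$. The right side of (8) is asymptotic to $m/4$.

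### G. Proof of Theorem 6.2

Define
$$\alpha_x(y,y')=\Pr\{Q(x,U,y)\ne Q(x,U,y')\},\qquad\alpha(y,y')=\mathbb E\,\alpha_X(y,y').$$
Then $\alpha$ is a pseudometric on $\mathbb R$. Put $L=\log(1/r)$, and take $r$ small enough that $\alpha>2/L$ for some pair.

We use Lyapunov's convexity theorem in the following form. Since $P_X$ has no atoms, for any $\gamma\in(0,1)$ and finitely many pairs $(y,y')$, there is a set $A$ with $P_X(A)=\gamma$ and
$$\int_A\alpha_x(y,y')\,dP_X=\gamma\,\alpha(y,y')$$
for each pair. Call such a set *balanced*. Its complement is balanced too.

*Case 1: some pair $y<y'$ has $\alpha_0=\alpha(y,y')\in[1/L,2/L]$.*

Put $a=y'-y$ and $p=rL$. Define $\gamma$ by $\gamma\psi(1/2)=(1-\gamma)\psi(p)$, and let $A$ be balanced with probability $\gamma$. Let $Y\in\{y,y'\}$, with $P(Y=y'|X)$ equal to $1/2$ on $A$ and to $p$ elsewhere.

The two regions contribute equally to $\Psi$. Thus, with $m=w(1/2)/w(p)$,
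$$GK=\frac{\Psi^2}4\big(w(\tfrac12)+w(p)\big)\left(\frac1{w(\frac12)}+\frac1{w(p)}\right)\ge\frac m4\Psi^2.$$

Given $(X,U)$, the message either reveals $Y$ or is constant. Since $A$ is balanced,
$$R_Q(P)=\frac{\alpha_0K}a\ge\frac{h(p)}L\ge r,\qquad I_Q(Y-\eta(X))=\alpha_0\sigma^2.$$
Also $\sigma^2=aG$. Lemma 4.2 gives $V_Q\ge\sigma^2/\alpha_0$, and hence $R_QV_Q\ge GK$. By (3),
$$\frac{V^*(P,R_Q)}{V_Q}\le\alpha_0+\frac{\Psi^2}{GK}\le\frac2L+\frac4m.$$
By (A1), the reciprocal of the last expression is $(\frac18-o(1))\sqrt{\log_2(1/r)}$.

*Case 2: no pair has $\alpha\in[1/L,2/L]$.*

The triangle inequality makes $\alpha<1/L$ an equivalence relation, and it has at least two classes. There must be arbitrarily close points $y,y'$ in different classes, since otherwise a chain of short steps would make all real numbers equivalent. Such pairs have $\alpha(y,y')>2/L$.

There are also distinct equivalent points $z,z'$. Indeed, the integer-valued functions of $(X,U)$ form a separable space under the distance given by the probability of disagreement. The uncountably many variables $Q(X,U,z)$ therefore cannot all be at mutual distance at least $1/L$.

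Fix such $z,z'$ and put $a=|z-z'|$. Let $A$ be balanced for both pairs, with probability $1/L$. Given $X$, let $Y$ be uniform on $\{z,z'\}$ in $A$ and uniform on $\{y,y'\}$ elsewhere. For small $r$,
$$R_Q(P)\ge\left(1-\frac1L\right)\frac{2\log2}L\ge\frac{\log2}L\ge r.$$
For $s=(Y-\eta(X))1_A(X)$, we have $\mathbb E\{Ys\}=a^2/(4L)$ and $I_Q(s)\le a^2/(4L^2)$. Lemma 4.2 gives $V_Q\ge a^2/4$.

As $|y-y'|\to0$, we have $\sigma^2\to a^2/(4L)$ and $\Psi\to a\sqrt{\log2}/(2L)$. The upper bound in (3) then has limit superior at most $a^2/(2L)$. Hence $\rho_Q(r)\ge L/2$, which exceeds the required bound.

One of the two cases holds for every sufficiently small $r$, so the theorem follows.
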